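# The Copositive Relaxation of Vector-output ReLU Networks Has a Phase Transition: Exact Worst-case Gap and Thresholds on Random Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahiner, Ergen, Pauly and Pilanci wrote the training of two-layer vector-output ReLU networks as a copositive program, and proposed a semidefinite relaxation that was tight in their experiments. We determine how tight it is. With $c$ outputs and data of rank $r\ge2$, the worst ratio between the true and relaxed optima is exactly $\sqrt{\min\{c,r-1\}}$. In particular, the stated guarantee of exactness up to dimension four fails in dimension three. For $n\ge d$ Gaussian samples in $\mathbb R^d$ and $k=\min\{c,d\}$, the worst ratio $\Gamma$ over all labels satisfies
$$\Gamma^2-1=\tilde\Theta\big(\min\{(n/d)^{2/3},\ \sqrt k\,(d/n)^{4/3}\}\big)$$
once $k$ and $n/d$ exceed a power of $\log n$. The gap therefore grows polynomially with the sample size, peaks, and vanishes beyond $n\approx d\,k^{3/8}$. The proof rests on a Bernstein inequality for ReLU networks with a random first layer, which is sharp up to logarithms. For whitened data and random labels we compute both optima asymptotically. There the relaxation moves from the ReLU optimum to the optimum of a linear network as $c$ passes $\log n$.

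## 1 Introduction

This paper studies how much is lost when the convex form of vector-output ReLU training is replaced by a semidefinite program. With one output and unrestricted width, training with weight decay is a second-order cone program over the sign patterns of the data (Pilanci & Ergen, 2020). With several outputs, each pattern also carries a cone of completely positive type (Sahiner et al., 2021). Sahiner et al. replaced these cones by doubly nonnegative ones, and found that the resulting *copositive relaxation* matched gradient descent. This raises the question of whether complete positivity really affects the training optimum.

A gap for a single cone does not answer it. All patterns share one dual variable, which must be feasible on every cone at once. That variable is itself a ReLU network whose first-layer weights are the data. We find that the gap is governed by how steep such a network can be, and by how much the relaxation widens a cone. For Gaussian data we determine both quantities, and their competition produces the exponent $3/8$.

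### 1.1 Related work

Doubly nonnegative matrices of order at most four are completely positive (Maxfield & Minc, 1962). Sahiner et al. (2021, Section 4.2) infer that their relaxation is exact for $d\le4$. The classical theorem, however, concerns simplicial cones, and the analogous description already fails for the three-dimensional box (Anstreicher & Burer, 2010). From order five on, the completely positive cone has no semidefinite representation (Bodirsky et al., 2022; see also Nishijima, 2026). These results concern individual cones and do not quantify the error in training.

The relaxation comes from cone-constrained PCA (Deshpande et al., 2014). For nonnegative PCA of a Gaussian matrix, Bandeira et al. (2021) showed that it is asymptotically no better than the spectral bound. We borrow their device of adding a positive rank-one matrix to a projection to make its entries nonnegative.

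Other relaxations of ReLU training have been studied. Mishkin et al. (2022) drop the cone constraints, which gives gated ReLU networks. Kim & Pilanci (2024) sample patterns and prove an $O(\sqrt{\log n})$ guarantee for scalar outputs and Gaussian data with $n\asymp d$. Prakhya et al. (2024) test a different doubly nonnegative relaxation numerically, and Zhang et al. (2026) use one for verification. We know of no earlier determination of the gap of the vector-output relaxation.

Two further ideas have precedents. Our Lemma 4 is related to the small-weight memorization theorem of Bubeck et al. (2020), who also recover a directional derivative from function values. Radial functions are analyzed through ridge integrals by Ongie et al. (2020).

### 1.2 Contributions

- We find the exact worst-case gap for every rank and number of outputs, and show that no fixed order of the moment hierarchy keeps it bounded.
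- We determine the gap on Gaussian data up to logarithms, including the threshold for tightness and the rate of convergence beyond it.
- We prove that a ReLU network with $n$ Gaussian first-layer weights has Lipschitz constant at most $\tilde O((n/d)^{1/3})$ times its maximum on the sphere, whatever its second layer. The exponent is optimal.
- We compute the asymptotic gap for whitened data and random labels, where the relaxation has polynomial size.

## 2 Preliminaries

Let $X\in\mathbb R^{n\times d}$ have rows $x_j$, and let $Y\in\mathbb R^{n\times c}$. Both are nonzero. We write $|\cdot|$ for the Euclidean norm. For $\beta>0$ and unrestricted width, the training problem is
$$p^*=\min_{m,u_l,v_l}\ \frac12\Big\|\sum_{l=1}^m(Xu_l)_+v_l^\top-Y\Big\|_F^2+\frac\beta2\sum_{l=1}^m\big(|u_l|^2+|v_l|^2\big).$$

Let $D_1,\dots,D_P$ be the sign patterns $\operatorname{diag}(\mathbf 1_{Xu\ge0})$. Put $S_i=(2D_i-I)X$ and
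$$\mathcal P_i=\{u:S_iu\ge0\},\qquad \tilde{\mathcal C}_i=\{U\succeq0:\ S_iUS_i^\top\ge0\},$$
where $\ge$ is entrywise. The rows of $S_i$ generate the dual cone $\mathcal P_i^*$. The copositive relaxation is
$$d_{cp}^*=\min_{U_i\in\tilde{\mathcal C}_i}\ \frac12\operatorname{tr}\Big(Y^\top\Big(I+2\sum_iD_iXU_iX^\top D_i\Big)^{-1}Y\Big)+\beta^2\sum_i\operatorname{tr}U_i. \tag{1}$$
Replacing $\tilde{\mathcal C}_i$ by $\operatorname{conv}\{uu^\top:u\in\mathcal P_i\}$ gives $p^*$ (Sahiner et al., 2021, Theorem 3). We study the gap
$$\Gamma_c(X)=\sup_{Y,\beta}\ p^*/d^*_{cp}\ \ge1.$$

For $Z\in\mathbb R^{n\times c}$ with rows $z_j$, define the *dual network*
$$f_Z(u)=\sum_jz_j(x_j^\top u)_+.$$
On $\mathcal P_i$ it is linear, with slope $A_i=Z^\top D_iX$. Define the seminorms
$$\|Z\|_X=\max_{|u|\le1}|f_Z(u)|,\qquad \|Z\|_{cp}^2=\max_i\ \max_{U\in\tilde{\mathcal C}_i,\ \operatorname{tr}U\le1}\operatorname{tr}(A_iUA_i^\top).$$
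Theorem 1 of Sahiner et al. states that
$$p^*=\max\{\langle Z,Y\rangle-\tfrac12\|Z\|_F^2:\ \|Z\|_X\le\beta\}. \tag{2}$$

**Lemma 1.** *Replacing $\|Z\|_X$ by $\|Z\|_{cp}$ in (2) gives $d^*_{cp}$. Moreover, $\Gamma_c(X)$ is the least $\gamma$ such that $\|Z\|_{cp}\le\gamma\|Z\|_X$ for all $Z$.*

All proofs are in the appendix.

### 2.1 Warm-Up: Scalar-Output Networks

The following is a variant of the S-lemma.

**Lemma 2.** *Let $M\succeq0$ and $U\in\tilde{\mathcal C}_i$. If $(a^\top u)^2\le u^\top Mu$ on $\mathcal P_i$, then $a^\top Ua\le\operatorname{tr}(MU)$.*

Taking $M=I$ shows that $\Gamma_1(X)=1$ for every $X$. Any gap is thus caused by vector outputs.

## 3 The Worst-Case Gap

### 3.1 An exact formula

**Theorem 1.** *For all $c\ge1$ and $r\ge2$,*
$$\sup_{\operatorname{rank}X=r}\Gamma_c(X)=\sqrt{\min\{c,r-1\}},$$
*where the supremum is over data matrices of any size.*

The relaxation is therefore exact for all data precisely when $c=1$ or $r\le2$. This covers the planar spiral experiment of Sahiner et al.

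**Remark 1.** The moment relaxation of order $q$ allows $U=L(uu^\top)$ only if the linear functional $L$ is nonnegative on every polynomial $h(u)^2\prod_{j\in J}(S_iu)_j$ with $\deg h\le q$ and $|J|\le q$. Its worst-case gap is still at least $\sqrt{\min\{c,r-1\}}/(100q^{3/2})$.

### 3.2 A small counterexample

Let $\theta_1,\dots,\theta_6$ be the vertices of a regular hexagon on the unit circle. Take the twelve data points $\pm(1,10\theta_j)\in\mathbb R^3$, each with dual weight $\theta_j/3$. For $u=(b,p/10)$,
$$f_Z(u)=\tfrac13\sum_{j=1}^3\theta_j\big(|b+\theta_j^\top p|-|b-\theta_j^\top p|\big).$$
Each bracket has magnitude at most $2|b|$, and $|\pm\theta_1\pm\theta_2\pm\theta_3|\le2$. Hence $\|Z\|_X\le4/3$.

On the cone containing $(1,0,0)$ we have $f_Z(u)=p$. The matrix $U=\operatorname{diag}(1,0.01,0.01)$ is feasible there, because $1+\theta_i^\top\theta_j\ge0$. Thus $\Gamma_2(X)\ge\frac34\sqrt{2/1.02}>1.05$.

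## 4 The Gap on Random Data

In Sections 4.1 and 4.2, $X$ has independent standard Gaussian entries and $d\le n\le\exp(d^{1/4})$. Write
$$\alpha=n/d,\qquad k=\min\{c,d\},\qquad \ell=\log n.$$
"With high probability" means with probability tending to one as $d\to\infty$. The letters $C$ and $\kappa$ denote large and small positive absolute constants, which may change from line to line.

### 4.1 A phase transition

**Theorem 2.** *Let $\Delta=\min\{\alpha^{2/3},\sqrt k\,\alpha^{-4/3}\}$. With high probability,*
$$\Gamma_c(X)^2-1\le\ell^{C}\Delta.$$
*If $\min\{\alpha,k\}\ge\ell^C$, then with high probability also*
$$\Gamma_c(X)^2-1\ge\ell^{-C}\Delta.$$

Up to logarithms, the relaxation becomes asymptotically tight for all labels and all $\beta$ exactly when $n$ passes $d\,k^{3/8}$. The approach is not monotone. For $c\ge d$ and $n=d^a$ with fixed $a>1$,
$$\Gamma_c(X)=\begin{cases}d^{(a-1)/3+o(1)},&1<a\le5/4,\\ d^{(11-8a)/12+o(1)},&5/4\le a\le11/8,\\ 1+d^{-(8a-11)/6+o(1)},&a>11/8.\end{cases}$$

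### 4.2 Steep networks and wide cones

Two estimates explain these exponents. The first concerns
$$\Lambda(X)=\max_i\ \max\{|z^\top D_iX|:\ z\in\mathbb R^n,\ \|z\|_X\le1\}.$$
Applying the definition to $z=Z\theta$ for unit $\theta$ gives $\|A_i\|_{op}\le\Lambda\|Z\|_X$, for any number of outputs. In particular, $f_Z$ is $\Lambda\|Z\|_X$-Lipschitz.

**Theorem 3 (Bernstein inequality).** *With high probability,*
$$\kappa\,\ell^{-1}\alpha^{1/3}\le\Lambda(X)\le C\ell^{9/2}\alpha^{1/3}.$$

The second says that every relaxed matrix is close to a true neuron.

**Theorem 4.** *Let $\alpha\ge C\ell^2$. With high probability, for every $i$, every nonzero $U\in\tilde{\mathcal C}_i$ has a unit top eigenvector $w\in\mathcal P_i$ whose eigenvalue $\lambda$ satisfies*
$$\|U-\lambda ww^\top\|_F\le C\lambda\,\ell^4\alpha^{-2}.$$

The bound is in Frobenius norm, so a slope of rank $k$ can collect $\sqrt k$ times this error. Multiplying by $\Lambda^2$ gives $\sqrt k\,\alpha^{-4/3}$.

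**Remark 2.** Enlarging each $\tilde{\mathcal C}_i$ to the whole semidefinite cone gives the gated ReLU model. By the proof of Lemma 1, its gap is exactly $\Lambda(X)=\tilde\Theta(\alpha^{1/3})$. For $n\le d\,k^{1/4}$, the sign constraints in (1) therefore improve the gap by logarithmic factors at most.

**Remark 3.** The maximum of $|f_Z|$ on an $(\varepsilon/\Lambda)$-net of the sphere is at least $(1-\varepsilon)\|Z\|_X$. By the same duality argument, the group lasso with this fixed first layer has value at most $p^*/(1-\varepsilon)$, for all $c$, $Y$ and $\beta$. Since $P\ge\alpha^{d-1}$, it needs only $P^{1/3+o(1)}$ neurons when $n=d^a$ with $a>1$ and $\varepsilon$ fixed.

### 4.3 Spike-free data matrices

If $XX^\top=I$, then (1) reduces to a program over one doubly nonnegative $n\times n$ matrix, so it has polynomial size. Let $H(s)=s-s^2/2$ for $s\le1$, and $H(s)=1/2$ for $s\ge1$.

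**Theorem 5.** *Let $XX^\top=I$ and $2\le c=o(n)$. Let the rows of $Y$ be independent uniform unit vectors. Put $\sigma=\sqrt{n/c}$ and $\rho=\sqrt{1-n^{-2/c}}$. As $n\to\infty$, in probability and uniformly in $\beta>0$,*
$$p^*=(1+o(1))\,nH\big(\sqrt2\,\beta/\sigma\big),\qquad d^*_{cp}=(1+o(1))\,nH\big(\sqrt{1+\rho}\,\beta/\sigma\big).$$

A linear network has value $(1+o(1))nH(\beta/\sigma)$. For $c\ll\log n$ we have $\rho\to1$, and the relaxation is asymptotically tight. For $c\gg\log n$ we have $\rho\to0$, and it certifies asymptotically no more than soft-thresholded SVD. Table 1 summarizes the results.

**Table 1.** The gap of the copositive relaxation.

| Data | Labels | $(p^*/d^*_{cp})^2$ | Tight when |
|---|---|---|---|
| Worst case, rank $r\ge2$ | Worst case | $\min\{c,r-1\}$ | $c=1$ or $r=2$ |
| Gaussian | Worst case | $1+\tilde\Theta(\Delta)$ | $n\gg d\,k^{3/8}$, up to logarithms |
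| Whitened, $\beta\to0$ | Random, $c=o(n)$ | $2/(1+\rho)+o(1)$ | $c\ll\log n$ |

## 5 Conclusion

Relaxing complete positivity can change the optimum of vector-output ReLU training by a polynomial factor, even on Gaussian data. The effect disappears once the sample size passes $d\min\{c,d\}^{3/8}$, up to logarithms. The random-data results are asymptotic, and we have not optimized the logarithmic factors. The gap for typical labels on Gaussian data remains open, as does the case $c\asymp n$ of Theorem 5.

## A Appendix

Below, $g$ is a standard normal variable with density $\phi$ and distribution function $\Phi$.

### A.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The objective of (1) equals
$$\max_Z\ \langle Z,Y\rangle-\tfrac12\|Z\|_F^2+\sum_i\big(\beta^2\operatorname{tr}U_i-\operatorname{tr}(A_iU_iA_i^\top)\big).$$
We may restrict to $\|Z\|_F\le\|Y\|_F$, and Sion's minimax theorem gives the first claim.

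Let $\gamma$ be the least constant in the statement. It is at least one, and it is finite by Lemma 2 applied to each output. If $Z$ is optimal in (2), then $Z/\gamma$ is feasible for the relaxed dual. By concavity its value is at least $p^*/\gamma$. Hence $\Gamma_c\le\gamma$.

Conversely, fix $Z$ with $\|Z\|_X>0$, and let $(i,U)$ attain $\|Z\|_{cp}$. Put $Y=D_iXUX^\top D_iZ$. Then $\langle Z,Y\rangle=\|Z\|_{cp}^2$, so
$$p^*\ge\beta\|Z\|_{cp}^2/\|Z\|_X-O(\beta^2).$$
Cauchy–Schwarz gives $\langle Z',Y\rangle\le\|Z'\|_{cp}\|Z\|_{cp}$ for all $Z'$, so $d^*_{cp}\le\beta\|Z\|_{cp}$. Let $\beta\to0$. ∎

**Proof of Lemma 2.** Let $B=M^{1/2}$. The closed convex set $\{B\eta:|\eta|\le1\}-\mathcal P_i^*$ has support function $|Bu|$ on $\mathcal P_i$ and $+\infty$ elsewhere. It therefore contains $\pm a$. So $B\eta-a$ and $B\eta'+a$ lie in $\mathcal P_i^*$ for some $\eta,\eta'$ in the unit ball, and
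$$(B\eta-a)^\top U(B\eta'+a)\ge0.$$
Write $|v|_U^2=v^\top Uv$ and $\eta_\pm=(\eta\pm\eta')/2$. The inequality reads $|a-B\eta_-|_U\le|B\eta_+|_U$. Thus
$$|a|_U\le|B\eta_+|_U+|B\eta_-|_U.$$
The right side is convex in $(\eta,\eta')$, so it suffices to bound it for unit $\eta,\eta'$. Then $\eta_+\perp\eta_-$ and $|\eta_+|^2+|\eta_-|^2=1$. Cauchy–Schwarz bounds it by $\operatorname{tr}(BUB)^{1/2}$. ∎

### A.2 Proof of Theorem 1

**Upper bound.** Projecting onto the row space of $X$, we may assume $d=r$. Let $\|Z\|_X\le1$, $A=A_i$ and $U\in\tilde{\mathcal C}_i$. Lemma 2 applied to each row of $A$ gives $\operatorname{tr}(AUA^\top)\le c\operatorname{tr}U$.

If $\mathcal P_i=\{0\}$, then $\mathcal P_i^*=\mathbb R^r$ and $U=0$. Otherwise, choose orthonormal coordinates in which $A^\top A=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_r)$. Since $|Au|\le|u|$ on $\mathcal P_i$, we have $\lambda_r\le1$. For $j<r$, apply Lemma 2 with $a=\sqrt{\lambda_j}e_j$ and $M=I-\lambda_re_re_r^\top$. This gives
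$$\lambda_jU_{jj}+\lambda_rU_{rr}\le\operatorname{tr}U.$$
Summing over $j<r$ yields $\operatorname{tr}(AUA^\top)\le(r-1)\operatorname{tr}U$.

**Lower bound.** Let $m=\min\{c,r-1\}$, and assume $m\ge2$, since otherwise there is nothing to prove. Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$. For $0<s\le1$, $b\in\mathbb R$ and $p\in\mathbb R^m\setminus\{0\}$, rotational symmetry gives
$$\frac ms\,\mathbb E\big[\theta\,|b+s\theta^\top p|\big]=p\,\chi\Big(\frac b{s|p|}\Big),\qquad \chi(t)=m\,\mathbb E[\theta_1|t+\theta_1|]. \tag{3}$$
The function $\chi$ is odd, equals one for $t\ge1$, and has derivative proportional to $(1-t^2)_+^{(m-1)/2}$.

The functions $\chi(\cdot/s)$ span a dense subspace of the continuous functions on $[0,1]$ that vanish at zero. To see this, let a signed measure $\nu$ on $(0,1]$ annihilate all of them. By Fubini's theorem,
$$\int_0^s(s^2-a^2)^{(m-1)/2}\,\nu((a,1])\,da=0\qquad(0<s\le1).$$
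In the variable $a^2$, this is a Riemann–Liouville fractional integral of an integrable function. Such integrals are injective, so $\nu=0$.

Let $\operatorname{clip}$ denote projection onto $[-1,1]$, and put $G(b,p)=p\operatorname{clip}(b/|p|)$. Then $|G|\le|b|$ everywhere, and $G=p$ when $b\ge|p|$. Combine finitely many of the functions (3), and discretize the expectations. For any $\varepsilon>0$ this gives
$$F(b,p)=\sum_jz_j|b+q_j^\top p|,\qquad |q_j|\le1,\qquad |F-G|\le\varepsilon|(b,p)|.$$
On $\{b\ge|p|\}$ the function $F$ is linear. Hence $\sum_jz_jq_j^\top\to I_m$ as $\varepsilon\to0$.

Fix $0<\delta<1$. Take the data points $\pm(1,q_j/\delta)$, each with weight $z_j$. Then $f_Z(b,\delta p)=F(b,p)$, so $\|Z\|_X\le1+\varepsilon/\delta$. On the cone containing $(1,0)$, the matrix $U=\operatorname{diag}(1,\delta^2I_m)$ is feasible, because $1+q_i^\top q_j\ge0$. Moreover,
$$\operatorname{tr}(AUA^\top)\ge\Big\|\sum_jz_jq_j^\top\Big\|_F^2,\qquad \operatorname{tr}U=1+m\delta^2.$$
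Letting $\varepsilon\to0$ and then $\delta\to0$ gives the ratio $\sqrt m$.

To reach rank exactly $r$, add data points of weight zero, either of the same form or supported on new coordinates. To reach $c$ outputs, pad $Z$ with zero columns. ∎

**Proof of Remark 1.** Use the same data. Let $L$ be expectation over $u=(1,\delta p)$, where $p\sim N(0,s^2I_m)$ and $s=q^{-3/2}/100$. Let $Q$ be a product of at most $q$ factors $1+q_j^\top p$. Expanding it and using $\|g\|_{L^t}\le\sqrt t$ gives
$$\|Q-1\|_{L^{q+1}}\le\sum_{j=1}^q\binom qj\big(s\sqrt{j(q+1)}\big)^j\le0.05.$$
For $\deg h\le q$, Gaussian hypercontractivity gives $\|h^2\|_{L^{1+1/q}}\le(1+2/q)^q\,\mathbb Eh^2\le e^2\,\mathbb Eh^2$. By Hölder's inequality, $\mathbb E[h^2Q]\ge0$. Hence $\operatorname{diag}(1,s^2\delta^2I_m)$ is feasible. Lemma 1 holds for this relaxation with the same proof, and the limiting ratio is at least $s\sqrt m$. ∎

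### A.3 Notes on Gaussian data

The following events hold with high probability.

- **(E1)** Every intersection of at most three open or closed halfspaces, of Gaussian measure $\pi$, contains $n\pi+O(\sqrt{n\pi d\ell}+d\ell)$ data points.
- **(E2)** Every set $J$ of rows satisfies $\|X_J\|_{op}\le C\sqrt{d+|J|\ell}$. Also $\|X\|_{op}\le3\sqrt n$.
- **(E3)** $d/2\le|x_j|^2\le2d$, and $|x_i^\top x_j|\le C\sqrt{d\ell}$ for $i\ne j$.

The first is the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). The others follow from Gaussian concentration and union bounds (Vershynin, 2018).

We also use Bernstein's concentration inequality on an $n^{-20}$-net. Let $\zeta(x,\theta)$ be indexed by $\theta$ in a ball of constant radius in $\mathbb R^{2d}$, and let it be $n^2(1+|x|^2)$-Lipschitz in $\theta$. Suppose $\mathbb E|\zeta|^m\le m!\,\nu B^m$ for all integers $m\ge2$. Then with high probability, for all $\theta$,
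$$\Big|\sum_j\zeta(x_j,\theta)-n\mathbb E\zeta\Big|\le C\ell B\big(\sqrt{n\nu d}+d\big)+n^{-5}. \tag{4}$$
The same net argument applies when $\nu$ and $B$ are proportional to $|\theta|$, as in Appendix A.6.

**Lemma 3.** *Assume (E1) and (E2). If $u\in\mathcal P_i$ is a unit vector and $|v|=t\le1/2$, then*
$$\big|(X(u+v))_+-D_iX(u+v)\big|\le Ct\sqrt{(nt+d\ell)\ell}.$$

**Proof.** The $j$th entry has magnitude at most $|x_j^\top v|$. It vanishes unless $(x_j^\top u)(x_j^\top(u+v))\le0$. This condition defines two wedges of Gaussian measure $O(t)$. By (E1) they contain $O(nt+d\ell)$ points. Apply (E2). ∎

### A.4 Proof of Theorem 3

We first show that a dual network cannot hide large coefficients by cancellation.

**Lemma 4.** *Assume (E3) and let $d$ be large. Then every $z\in\mathbb R^n$ satisfies $\|z\|_X\ge\kappa\,\ell^{-7/2}\sqrt d\,|z|$.*

**Proof.** Rescale the rows so that $|x_j|=\sqrt d$, absorbing the factors into $z$. This changes $|z|$ by a bounded factor. Normalize so that $|z|=1$, and put $M=\|z\|_X$. For $0<\eta\le1$ and $G\sim N(0,I_d)$, define
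$$F_\eta(u)=\mathbb Ef_z(u+\eta G/\sqrt d)=\sum_jz_j\psi_\eta(x_j^\top u),\qquad \psi_\eta'(a)=\Phi(a/\eta).$$
Then $|F_\eta(u)|\le M(1+|u|)$.

*Case 1: the $d$ largest entries of $z$ in magnitude have squared norm at least $1/2$.*

Let $R=C_1\ell^{3/2}$ with $C_1$ large, and let $s_0=\lfloor d/(4R^2)\rfloor\ge1$. Let $J$ be a set of $s\le s_0$ indices on which $z$ has constant sign. Put $v=(sd)^{-1/2}\sum_{i\in J}\epsilon_ix_i$ with random signs $\epsilon_i$. By (E3) and the inequalities of Markov and Hoeffding, some choice of signs satisfies $|v|\le2$ and
$$b_j:=x_j^\top v=\epsilon_j\sqrt{d/s}\,\mathbf 1_{j\in J}+O(\ell)\quad\text{for all }j.$$

Fix a random variable $\xi$ with a smooth density supported in $[1,2]$, and let $K(t)=\mathbb E\cos(t\xi)$. Integrating by parts twice gives
$$\int F_1(tv)\,R^2K''(Rt)\,dt=\sum_jz_jb_j^2\int\phi(b_jt)K(Rt)\,dt=\sum_jz_j|b_j|\,\mathbb E e^{-R^2\xi^2/(2b_j^2)}.$$
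The left side has magnitude at most $CRM$. The terms outside $J$ total at most $n^{-5}$ in magnitude. Inside $J$ we have $|b_j|\ge\frac12\sqrt{d/s}\ge R$. Therefore
$$\sqrt{d/s}\sum_{j\in J}|z_j|\le B:=C(RM+n^{-5}).$$

It follows that the $s$th largest positive entry of $z$ is at most $B/\sqrt{d\min\{s,s_0\}}$, and likewise for $-z$. Summing squares over $s\le d$ gives $1/2\le CB^2R^2/d$. Hence $M\ge\kappa\sqrt d/\ell^3$.

*Case 2: they have squared norm less than $1/2$.*

Let $y$ be $z$ with those entries set to zero. Then $|y|^2\ge1/2$ and $\|y\|_\infty\le d^{-1/2}$. Draw $w\sim N(0,I_d/d)$, and put $g_j=x_j^\top w$. Let $q=2\lceil10\ell\rceil$ and $\omega=C_2\ell$ with $C_2$ large.

The variables $\sin(\omega g_j)$ behave like independent ones up to order $q$. Indeed, $q\sqrt{\ell/d}\to0$. So (E3) and Gershgorin's theorem give $\operatorname{Var}(\sum_jm_jg_j)\ge1/2$ for every nonzero $m\in\mathbb Z^n$ with $\|m\|_1\le q$.

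For even $p\le q$, expand $(\sum_ja_j\sin\omega g_j)^p$ in complex exponentials. The terms of frequency $m=0$ give the corresponding moment for independent uniform phases. By Khintchine's inequality this is at most $(\sqrt p\,|a|)^p$. The other terms contribute at most $\|a\|_1^pe^{-\omega^2/4}\le|a|^p$. Thus
$$\mathbb E\Big(\sum_ja_j\sin\omega g_j\Big)^p\le2(\sqrt p\,|a|)^p. \tag{5}$$

Define
$$v=d^{-1/2}\sum_iy_i\sin(\omega g_i)\,x_i,\qquad b_j=x_j^\top v,\qquad h(t)=F_{1/\omega}(w+tv).$$
Inequality (5) with $p=2$ gives $\mathbb E|v|^2\le4$. The coefficient vector of $b_j$ has squared norm at most $1+C\ell$. So (5) with $p=q$ gives $\max_j|b_j|\le C\ell$, outside an event of probability $n^{-10}$.

We now estimate $h'(0)=\sum_jz_jb_j\Phi(\omega g_j)$ in two ways. For $i\ne j$, conditioning on $g_j$ gives $|\mathbb E[\sin(\omega g_i)\Phi(\omega g_j)]|\le e^{-\omega^2/4}$. For the diagonal terms, let $I(s)=\mathbb E[\Phi(\omega g)\sin(sg)]$. Gaussian integration by parts gives, for $0\le s\le\omega$,
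$$I'(s)+sI(s)=\frac{\omega\,e^{-s^2/(2+2\omega^2)}}{\sqrt{2\pi(1+\omega^2)}}\ge\frac16.$$
Hence $I(\omega)\ge\frac16\int_0^\omega e^{-(\omega^2-s^2)/2}ds\ge\kappa/\omega$, and
$$\mathbb Eh'(0)=\sqrt d\,|y|^2I(\omega)+O(n^{-5})\ge\kappa\sqrt d/\ell. \tag{6}$$

Next let $K$ be a real even Schwartz function whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Let $R=C_3\ell^{5/2}$ with $C_3$ large. Recall that
$$\Phi(a)=\frac12+\frac1\pi\int_0^\infty\sin(a\xi)\,e^{-\xi^2/2}\,\frac{d\xi}\xi.$$
Averaging $\Phi(\omega(g_j+tb_j))$ against $RK(Rt)\,dt$ leaves all frequencies $\xi\le R/(\omega|b_j|)$ unchanged. When $|b_j|\le C\ell$, the average therefore differs from $\Phi(\omega g_j)$ by at most $n^{-10}$. Outside the exceptional event,
$$h'(0)=-\int h(t)R^2K'(Rt)\,dt+O(n^{-5})\le CRM(1+|w|+|v|)+O(n^{-5}).$$
On the exceptional event, $|h'(0)|\le n^2$. Taking expectations and comparing with (6) gives $M\ge\kappa\sqrt d/\ell^{7/2}$. ∎

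**Upper bound in Theorem 3.** Let $\|z\|_X\le1$. The pattern $I$ generated by $u=0$ has slope at most two, since $z^\top Xu=f_z(u)-f_z(-u)$. Every other pattern has a unit vector $u\in\mathcal P_i$. For $|v|=t=\alpha^{-1/3}/2$, Lemmas 3 and 4 give
$$\frac{|z^\top D_iXv|}t\le\frac{|f_z(u+v)-f_z(u)|}t+C|z|\sqrt{(nt+d\ell)\ell}\le\frac3t+C\ell^4\sqrt{\alpha t+\ell}.$$
This is at most $C\ell^{9/2}\alpha^{1/3}$.

The lower bound is the case $m=1$ of the next lemma. From here on, $a_j=x_j^\top e_1$, and $D$, $S$, $\mathcal P$ refer to the pattern of $e_1$.

**Lemma 5.** *Let $\Pi$ project onto $m\ge1$ fixed coordinates other than the first. With high probability, there is an $m$-output dual network $f_1$ with $\max_{|u|\le1}|f_1(u)|\le C\ell$ whose slope $A$ on $\mathcal P$ satisfies $\|A\Pi\|_F^2\ge\kappa m\alpha^{2/3}$.*

**Proof.** Put $s=\alpha^{-1/3}$ and
$$z_j=(ns^2)^{-1}\operatorname{sign}(a_j)\,\mathbf 1_{|a_j|\le s}\,\Pi x_j.$$
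For $|u|\le1$ and $t=|u-u_1e_1|$, Gaussian integration by parts gives
$$\mathbb Ef_1(u)=s^{-2}\,\Pi u\;\mathbb E\big[\operatorname{sign}(g)\mathbf 1_{|g|\le s}\big(\Phi(gu_1/t)-\tfrac12\big)\big].$$
This has norm at most one, because $|\Pi u|\le t$. Apply (4) to $(\theta^\top z_j)(x_j^\top u)_+$, with $\nu=s$ and $B=C/(ns^2)$. Since $\sqrt{nsd}=ns^2\ge d$, the deviation is $O(\ell)$ uniformly over unit $\theta$ and $u$.

Finally, with high probability,
$$\operatorname{tr}(A\Pi)=(ns^2)^{-1}\sum_{0<a_j\le s}|\Pi x_j|^2\ge\kappa m/s.$$
Now use $\|A\Pi\|_F^2\ge\operatorname{tr}(A\Pi)^2/m$. ∎

### A.5 Proof of Theorem 4

**The eigenvector.** If $u,u'\in\mathcal P_i$ and $u^\top u'<0$, then the wedge $\{x:x^\top u>0>x^\top u'\}$ has Gaussian measure at least $1/4$ and contains no data point. This contradicts (E1). Hence $\mathcal P_i\subseteq\mathcal P_i^*$, and $\mathcal P_i^*$ has nonempty interior.

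Feasibility gives $U\mathcal P_i^*\subseteq\mathcal P_i$. Choose $p\in\mathcal P_i^*$ that is not orthogonal to the top eigenspace of $U$. The vectors $U^mp/|U^mp|$ converge to a top eigenvector $w\in\mathcal P_i$. Write $U=\lambda ww^\top+W$, where $W\succeq0$ and $Ww=0$.

**Points near the hyperplane $w^\perp$.** Let $b=C_1\ell^2/\alpha\le1$ with $C_1$ large. Put $N=n\Pr(0<g\le b)\asymp C_1d\ell^2$. We claim that, for all orthonormal $w$ and $v$,
$$\Big|\sum_{0<x_j^\top w\le b}(x_j^\top v)_+-\frac N{\sqrt{2\pi}}\Big|\le0.01N. \tag{7}$$

The sum equals $\int_0^\infty\#\{j:0<x_j^\top w\le b,\ x_j^\top v>s\}\,ds$. On $s\le2\sqrt\ell$, (E1) bounds the total error by $C(\ell\sqrt{Nd}+d\ell^{3/2})$. Also by (E1), only $O(d\ell)$ points have $x_j^\top v>2\sqrt\ell$. By (E2) they contribute $O(d\ell^{3/2})$. This proves (7) for large $C_1$.

Let $J=\{j:0<|x_j^\top w|\le b\}$ and $s_j=\operatorname{sign}(x_j^\top w)$. By (E1), $|J|\le3N$. Applying (7) to the four pairs $(\pm w,\pm v)$ gives
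$$\sum_{j\in J}|x_j^\top v|\ge N|v|,\qquad \Big|\sum_{j\in J}s_jx_j^\top v\Big|\le0.04N|v|\qquad(v\perp w). \tag{8}$$

**Bounding $W$.** For $j,j'\in J$, put $M_{jj'}=s_js_{j'}x_j^\top Wx_{j'}$. Since $w\in\mathcal P_i$, the signs $s_j$ agree with the pattern. Feasibility therefore gives $M_{jj'}\ge-\lambda b^2$. By the second inequality in (8),
$$\sum|M_{jj'}|\le\sum M_{jj'}+2|J|^2\lambda b^2\le0.0016N^2\|W\|_F+18N^2\lambda b^2.$$
Let $W_l$ denote the rows of $W$. Use the first inequality in (8) twice, with Minkowski's inequality in between:
$$\sum|M_{jj'}|\ge N\sum_{j\in J}|Wx_j|\ge N\Big(\sum_l\Big(\sum_{j\in J}|W_l^\top x_j|\Big)^2\Big)^{1/2}\ge N^2\|W\|_F.$$
Hence $\|W\|_F\le19\lambda b^2$. ∎

### A.6 Proof of Theorem 2

**Upper bound.** Let $\|Z\|_X\le1$, and let $U\in\tilde{\mathcal C}_i$ have trace one. The slope $A_i$ has rank at most $k$ and norm at most $\Lambda$. Thus
$$\Gamma_c^2\le\Lambda^2\le C\ell^9\alpha^{2/3}.$$
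This suffices if $\alpha<C\ell^2$. Otherwise, Theorem 4 also gives
$$\operatorname{tr}(A_iUA_i^\top)=\lambda|f_Z(w)|^2+\langle A_i^\top A_i,W\rangle\le1+\sqrt k\,\Lambda^2\|W\|_F\le1+C\ell^{13}\sqrt k\,\alpha^{-4/3}.$$

**Lower bound.** Assume $\alpha,k\ge\ell^{42}$, and put $\tau=\ell^2\alpha^{-1/3}$. We combine the steep network of Lemma 5 with one more output that has a narrow peak at $e_1$.

**Lemma 6.** *With high probability, there is a scalar dual network $f_0$ that equals $u_1$ on $\mathcal P$ and satisfies, for all unit $u$,*
$$f_0(u)^2\le1-\kappa\min\{1,|u-e_1|^2/\tau^2\}+C\alpha^{-4/3}.$$

**Proof.** Let $h$ equal $-1$ on $(0,\tau]$, a positive constant on $(\tau,2\tau]$, and zero elsewhere. Choose the constant so that $\mathbb Eh(g)=0$. The function $T(a)=\mathbb E[h(g)\mathbf 1_{g>a}]$ is nonnegative and supported on $[0,2\tau]$. It satisfies $T(a)\asymp a$ on $[0,\tau]$, and $\mu:=\int T=\mathbb E[gh(g)]\asymp\tau^2$. Put
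$$F(u)=(n\mu)^{-1}\sum_jh(a_j)(x_j^\top u)_+.$$
With $t=|u-u_1e_1|$, integration by parts gives
$$\mathbb EF(u)=\frac{u_1}\mu\int T(a)\,\Phi(au_1/t)\,da.$$
Thus $|\mathbb EF(u)|\le1/2$ for unit $u$ with $u_1\le0$. For $v\perp e_1$,
$$\tfrac12\le\mathbb EF(e_1+v)\le1-\kappa\min\{1,|v|^2/\tau^2\}. \tag{9}$$

By (4) with $\nu=\tau$ and $B=C/(n\mu)$, we have $|F-\mathbb EF|=O(\ell^{-2})$ on the unit sphere. The slope $\bar a$ of $F$ on $\mathcal P$ satisfies $\bar a^\top u=F(u)-F(-u)$ and has mean $e_1$. So $|\bar a-e_1|=O(\ell^{-2})$.

We correct this slope. With high probability, $X^\top DX\succeq nI/4$. Define
$$z'=DX(X^\top DX)^{-1}(e_1-\bar a),\qquad f_0=F+f_{z'}.$$
Then $f_0(u)=u_1$ on $\mathcal P$, and $|z'|=O(\ell^{-2}n^{-1/2})$. By (E2), $|f_0-\mathbb EF|=O(\ell^{-2})$ on the sphere.

With (9), this proves the lemma unless $u$ is a positive multiple of $e_1+v$, where $v\perp e_1$ and $t=|v|\le\tau$. It also shows that $f_0$ is positive on that remaining region. There,
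$$f_0(e_1+v)=1+\sum_j\Big(\frac{h(a_j)}{n\mu}+z_j'\Big)(-a_j-x_j^\top v)_+.$$

By (9), the sum involving $h$ has mean at most $-\kappa t^2/\tau^2$. Its summands are bounded by $C(n\mu)^{-1}|x_j^\top v|\,\mathbf 1_{0<a_j\le|x_j^\top v|}$. So (4) applies with $\nu=t$ and $B=Ct/(n\mu)$. Lemma 3 bounds the sum involving $z'$. Together these give
$$f_0(e_1+v)\le1-\frac{\kappa t^2}{\tau^2}+\frac{C\ell}{\tau^2}\Big(\frac{t^{3/2}}{\sqrt\alpha}+\frac t\alpha\Big)+C\Big(t^{3/2}+\frac t{\sqrt\alpha}\Big)+n^{-5}.$$
By Young's inequality, the error terms total at most
$$\frac{\kappa t^2}{2\tau^2}+C\Big(\frac{\ell^4}{\alpha^2\tau^2}+\tau^6+\frac{\tau^2}\alpha\Big)\le\frac{\kappa t^2}{2\tau^2}+C\alpha^{-4/3}.$$
Finally, $0\le f_0(u)\le f_0(e_1+v)$ and $|u-e_1|\le t$. ∎

*The dual variable.* Apply Lemma 5 with $m=k-1$, and put $\tilde f_1=f_1-f_1(e_1)f_0$. This network vanishes at $e_1$ and is bounded by $C\ell$ on the sphere. By Theorem 3,
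$$|\tilde f_1(u)|\le C\ell^{15/2}\min\{1,|u-e_1|/\tau\}\qquad(|u|=1).$$
Let $f_Z=(f_0,\ell^{-8}\tilde f_1)$, padded with zero outputs if $c>k$. For large $d$, Lemma 6 gives
$$\|Z\|_X^2\le1+C\alpha^{-4/3}.$$
The slope $A$ of $f_Z$ on $\mathcal P$ has first row $e_1^\top$. Since $e_1^\top\Pi=0$, it satisfies $\|A\Pi\|_F^2\ge\kappa\ell^{-16}m\alpha^{2/3}$.

*The relaxed matrix.* With high probability, the set $J=\{j:|a_j|\le1/(10\alpha)\}$ has at most $d/4$ elements. The corresponding rows, with the first coordinate removed, then have least singular value at least $\sqrt d/3$ with high probability.

Put $b=1/(\alpha\ell)$. Let $\delta\perp e_1$ be the minimum-norm solution of $x_j^\top\delta=b\operatorname{sign}(a_j)$ for $j\in J$. Then $|\delta|\le2b$. Given the $a_j$, the other rows are independent of $\delta$, so with high probability they all satisfy $|x_j^\top\delta|\le4b\sqrt\ell$. Consequently, $u_0=e_1+\delta$ satisfies $Su_0\ge b$ entrywise.

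With high probability, $|x_i^\top\Pi x_j|\le C\ell\sqrt m$ for all $i\ne j$. Define
$$s^2=\min\{1,\sqrt m\,\alpha^{-2}\ell^{-4}\},\qquad U=u_0u_0^\top+\frac{s^2}m\Pi.$$
Every off-diagonal entry of $SUS^\top$ is at least $b^2-Cs^2\ell/\sqrt m\ge0$. So $U$ is feasible.

*The ratio.* We have $\operatorname{tr}(AUA^\top)\ge1+Q$ and $\|Z\|_X^2\operatorname{tr}U\le1+E$, where
$$Q=\kappa\ell^{-16}s^2\alpha^{2/3},\qquad E=C(s^2+\alpha^{-4/3}).$$
Our assumptions on $\alpha$ and $k$ give $E\le Q/2$, and $E$ is bounded. Lemma 1 now yields
$$\Gamma_c(X)^2-1\ge\frac{Q-E}{1+E}\ge\kappa\,\ell^{-20}\Delta.\qquad∎$$

### A.7 Proof of Theorem 5

For whitened data,
$$\|Z\|_X=\max_{|\theta|=1}|(Z\theta)_+|,\qquad \|Z\|_{cp}^2=\max\{\operatorname{tr}(Z^\top KZ):K\succeq0,\ K\ge0,\ \operatorname{tr}K\le1\}.$$

Since $\|Y\|_F^2=n$, two bounds apply to (2) with either seminorm.

- **(a)** The value is at least $nH(\beta/\|Y\|)$. To see this, take $Z$ proportional to $Y$.
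- **(b)** If $\langle Z,Y\rangle\le\lambda\beta\sqrt{cn}$ for all feasible $Z$, then the value is at most $nH(\lambda\beta/\sigma)$. This follows from $\|Z\|_F^2\ge\langle Z,Y\rangle^2/n$.

Also $H(s)\le H(\lambda s)\le\lambda H(s)$ for $\lambda\ge1$. Relative errors therefore transfer uniformly in $\beta$.

**The true optimum.** As $c=o(n)$, Bernstein's inequality on a net gives $\|Y\|_{op}=(1+o(1))\sigma$ and $\|Y\|_X=(1+o(1))\sigma/\sqrt2$. Splitting each column of any matrix $V$ into its positive and negative parts gives
$$\langle Z,V\rangle\le\sqrt{2c}\,\|V\|_F\,\|Z\|_X. \tag{10}$$
Now (a) and (b) prove the formula for $p^*$.

**Spherical caps.** By passing to subsequences, we may assume $\rho\to\rho_0\in[0,1]$. Let $y_i$ denote the rows of $Y$. For $0<t<1$, the probability $\pi_t=\Pr(y_1^\top y_2\le-t)$ satisfies the standard bounds
$$\kappa c^{-1/2}(1-t^2)^{(c-1)/2}\le\pi_t\le(1-t^2)^{(c-1)/2}.$$
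For fixed $t>\rho_0$, it follows that $n\pi_t\to0$. For fixed $t<\rho_0$, we have $c=O(\log n)$ and $n\pi_t\ge n^\varepsilon$ for some $\varepsilon>0$.

**Upper bound on $d^*_{cp}$.** If $\rho_0=1$, use $d^*_{cp}\le p^*$. Otherwise fix $t\in(\rho_0,1)$. Form $Y_0$ by zeroing every row that has inner product below $-t$ with another row. Only $o(n)$ rows change, in probability.

The matrix $K=Y_0Y_0^\top+t\mathbf 1\mathbf 1^\top$ is doubly nonnegative, with trace at most $(1+t)n$. So every feasible $Z$ satisfies
$$\langle Z,Y_0\rangle\le\sqrt c\,\|Z^\top Y_0\|_F\le\beta\sqrt{(1+t)cn}.$$
By (10), $\langle Z,Y-Y_0\rangle\le o(\beta\sqrt{cn})$. Apply (b), and let $t\downarrow\rho_0$.

**Lower bound on $d^*_{cp}$.** If $\rho_0=0$, use (a) and $\|Y\|_{cp}\le\|Y\|_{op}$. Otherwise fix $t\in(0,\rho_0)$, and put
$$N_{ij}=\frac{\mathbf 1\{y_i^\top y_j\le-t\}}{(1+n^{-\varepsilon/4})\,n\pi_t}.$$
By Chernoff's bound, all row sums are at most one with probability tending to one. Then $I-N\succeq0$.

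Given $y_i$, the $i$th row of $NY$ has mean $-t'y_i$, where $t'\ge t-o(1)$ is deterministic. Its total variance is at most $n^{-\varepsilon}$. Since $c=O(\log n)$, we obtain, in probability,
$$(I-N)Y=(1+t')Y+E,\qquad \|E\|_F=o(\sigma).$$

Let $K$ be doubly nonnegative with trace at most one. Then $\operatorname{tr}((I-N)K)\le1$, because $N\ge0$. Therefore
$$\|K^{1/2}(I-N)Y\|_F^2\le\operatorname{tr}((I-N)K)\,\|Y^\top(I-N)Y\|_{op}\le(1+t'+o(1))\sigma^2.$$
Since $\|E\|_{cp}\le\|E\|_F$, this gives $\|Y\|_{cp}\le(1+o(1))\sigma/\sqrt{1+t}$. Apply (a), and let $t\uparrow\rho_0$. ∎
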